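\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[scale=0.75]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A Product Bound for the Level Error \\ of Studentized Permutation Tests \\ in Multiple Sample Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

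\begin{document}
\maketitle

\begin{abstract}
Studentized permutation tests are exact for exchangeable samples and asymptotically valid for null hypotheses about a functional.
Neither property describes the usual situation, in which the samples are finite and their distributions differ.
We prove a bound that contains both: for all sample sizes, the level error is at most a constant times the \emph{product} of the usual rate of convergence and a Hellinger-type distance $\delta$ between the distributions.
For $N$ observations, it is of order $\delta/\sqrt N$ for one-sided tests, $\delta/N$ for two-sided and Wald-type tests, and $\delta^2/N$ in symmetric designs. These orders are attained.
The bounds hold for general smooth functionals under a non-lattice condition.
We establish the first two for the Wilcoxon functional and for restricted mean survival times, and all three for means of bounded data.
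For discrete data they can fail, but an asymptotically negligible perturbation of the statistic restores them without any non-lattice condition.
A further correction gives permutation tests with error of order $\delta N^{-k}$ for any prescribed $k$.
\end{abstract}

\section{Introduction}

Several samples are usually compared through a functional, such as a mean, a Mann--Whitney effect, or a restricted mean survival time, while their distributions may differ in other respects.
Studentized permutation tests are a standard tool for such null hypotheses; see \cite{neuhaus}, \cite{janssen}, \cite{neubert}, \cite{chung}, \cite{pauly}, \cite{ditzhaus}, and the survey by \cite{ritzwoller}.
\cite{munko} proved a conditional delta-method that gives the limit of the permutation distribution for uniformly Hadamard differentiable functionals.
The reason for permuting, however, is the behaviour in finite samples, and a first-order limit theorem cannot distinguish a permutation test from the test that uses normal quantiles.

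Let $N$ be the total sample size and let $\delta$ be a Hellinger-type distance between the distributions. Three kinds of statements about the level error are classical:
\begin{enumerate}
\item[(i)] It is zero if $\delta=0$. Comparing product measures then gives the bound $C\sqrt N\delta$, which deteriorates as $N$ grows.
\item[(ii)] It tends to zero for fixed distributions.
\item[(iii)] Its rate can be obtained where Edgeworth expansions are available. For expansions of permutation distributions, see \cite{bickel}, \cite{robinson}, and \cite{bloznelis}. Closest to our subject, \cite{fogarty} showed that bootstrap prepivoting can improve the order of the error while exactness is retained.
\end{enumerate}
The remainders in (iii) do not vanish with $\delta$, so they miss the property that sets permutation tests apart.
Moreover, for general statistics, Cram\'er's condition on the linear part does not give a remainder smaller than $1/N$ \citep{bentkus}, and this is already the size of the whole error of a two-sided test.

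In this paper, we show that the two small quantities multiply. Under the null hypothesis and for all sample sizes,
\begin{align}\label{eq:intro}
|\Pr(\text{rejection})-\alpha|\le
\begin{cases}
C\,\delta/\sqrt N & \text{for one-sided tests,}\\
C\,\delta/N & \text{for two-sided and Wald-type tests,}\\
C\,\delta^2/N & \text{for the latter in symmetric designs,}
\end{cases}
\end{align}
provided that the functional is smooth and the statistic is sufficiently non-lattice.
We also identify the leading term: permuting subtracts from the error of the asymptotic test the error that this test would have at the pooled distribution.
For example, the two-sided test of \cite{neubert} has error at most $C\delta/N$, with one constant for all pairs of continuous null distributions that have a given minimal overlap.
We are not aware of an earlier bound of the form \eqref{eq:intro}, even for the difference of two means.

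The proof has three parts.
An exchange identity yields expansions of all orders, under sampling and under permuting alike; it adapts the characteristic function version of Stein's method due to \cite{tikhomirov}.
High frequencies are controlled by interchanging nearby observations, which refines the conditioning argument known from $U$-statistics \citep{callaert}.
Finally, a Bernstein-type inequality shows that the remainder itself carries the factor $\delta$.

Section~\ref{sec:Model} introduces the model and develops the expansions.
Section~\ref{sec:Results} contains the product bound, its version for arbitrary data and arbitrary order, and a criterion for the non-lattice condition.
Section~\ref{sec:Examples} treats the Wilcoxon functional, the product integral, and the mean, including sharpness and a counterexample.
Limitations are discussed in Section~\ref{sec:Discussion}.

\section{Theoretical Framework and Preliminaries}\label{sec:Model}

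\subsection{Model and Notation}

Let $X_{j1},\dots,X_{jn_j}\sim P_j$, $j=1,\dots,m$, be independent observations in a measurable space $\chi$.
Put $N:=\sum_j n_j$, $\eps:=N^{-1/2}$, and $\lambda_j:=n_j/N$. We assume $\lambda_j\ge\lambda_0$ for a fixed $\lambda_0>0$.
Let $\cM$ be the set of $m$-tuples of probability measures on $\chi$, with the evaluation $\sigma$-field.
We write $\bP:=(P_1,\dots,P_m)$, and $\PP:=(\PP_1,\dots,\PP_m)$ for the empirical measures.
A tuple of measures is regarded as one measure on $\{1,\dots,m\}\times\chi$, with total variation norm $\|\cdot\|$.
The tuple with $\nu$ in place $j$ and zeros elsewhere is $\mathbf e_j\nu$.

For $\bQ\in\cM$, let $\bar\bQ$ be the tuple whose entries all equal $\sum_j\lambda_jQ_j$.
The entries of $\bar\bP$ and $\bar\PP$ are denoted by $H$ and $\HH$. Conditioning on $\HH$ means conditioning on the unordered pooled sample.
The \emph{distance from exchangeability} is
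$$\delta:=\Big\{\sum_{j=1}^m\lambda_j\int\Big(\frac{\mathrm dP_j}{\mathrm dH}-1\Big)^2\dd H\Big\}^{1/2}.$$
Since $P_j\le H/\lambda_0$, it is equivalent up to constants to the largest Hellinger distance between the $P_j$. Also, $\|\bP-\bar\bP\|\le C\delta$.

Constants $c,C>0$ and $O$-terms never depend on the sample sizes or on the distributions within the stated class.
We write $O(N^{-\infty})$ for a term that is $O(N^{-K})$ for every $K$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-\infty})$.
A sample of size $N$ from $\sum_j\lambda_jQ_j$ takes exactly $n_j$ points from each $Q_j$ with probability at least $(N+1)^{-m}$. Hence,
\begin{align}\label{eq:dom}
\E_{\bQ}f(\HH)\le(N+1)^m\,\E_{\bar\bQ}f(\HH)\quad\text{for all }f\ge0 .
\end{align}

\subsection{Smooth Functionals and Studentized Permutation Tests}

\begin{defi}[Smoothness]
A functional $a:\cM\to\R$ is called smooth if there are bounded measurable kernels $a^{(k)}(\bQ;z_1,\dots,z_k)$, $z_i\in\{1,\dots,m\}\times\chi$, with $a^{(0)}=a$, such that
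$$\frac{\mathrm d}{\mathrm du}a^{(k)}(\bQ+u\mu;z_1,\dots,z_k)=\int a^{(k+1)}(\bQ+u\mu;z_1,\dots,z_k,z)\,\mu(\mathrm dz),\quad k\ge0,$$
along every segment $\bQ+u\mu$ in $\cM$.
The functional may depend on the sample sizes, but the bounds on the kernels may not. The class of smooth functionals is denoted by $\cS$.
\end{defi}

The same definition applies to vector-valued functionals and to functionals of two tuples.
By the chain and product rules, smoothness is preserved under composition with $C^\infty$-functions, under substitution of convex combinations such as $\bar\bQ$, and under integration of an argument of a kernel with respect to some $Q_j$.
In particular, with $\dot a_j(\bQ;x):=a^{(1)}(\bQ;(j,x))$, the covariance functional
$\Sigma_a(\bQ):=\sum_j\lambda_j^{-1}\Cov_{Q_j}(\dot a_j(\bQ;\cdot))$ is smooth.

Throughout, $\phi:\cM\to\R^r$ is a fixed smooth functional that vanishes if $Q_1=\dots=Q_m$, and $\Sigma:=\Sigma_\phi$.
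The null hypothesis is $\phi(\bP)=0$.
We fix a class $\cK\subset\{\phi=0\}$ on which $\Sigma\succeq c_0I_r$ for some $c_0>0$, and let $\cK_N$ be the set of all $\bQ\in\cM$ within $\|\cdot\|$-distance $N^{-1/3}$ of an element of $\cK$.
The studentized statistic is
$$T:=\sqrt N\,\Sigma(\PP)^{-1/2}\phi(\PP).$$
It may be given any other finite value on an event whose probability is $O(N^{-\infty})$ uniformly on $\cK_N$.
We consider two cases:
$$\text{one-sided: } r=1,\ g(w):=w,\ p:=1;\qquad\text{Wald-type: } g(w):=|w|,\ p:=2 .$$
The \emph{permutation test} $\psi$ rejects if $g(T)$ exceeds the $(1-\alpha)$-quantile $\hat c$ of its permutation distribution, with the usual randomization on $\{g(T)=\hat c\}$.
Thus, $\E_{\bar\bP}\psi=\alpha$.
We call the design \emph{symmetric} if $p=2$, $n_1=\dots=n_m$, and both $|T|$ and $\cK$ are invariant under relabelling of the samples. The balanced one-way layout is the main example.

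The next definition quantifies how far $T$ is from being a lattice variable. Let $\gamma:=0.49$.

\begin{defi}[Resolution]
Let $\rho=\rho_N$ satisfy $N^{-2}\le\rho\le N^{-\gamma}$ for large $N$. We say that $T$ has resolution $\rho$ on $\cK$ if
$$\E_\bQ\big|\E_\bQ(e^{\ii t\cdot T}\mid\HH)\big|=O(N^{-\infty})$$
uniformly in $\bQ\in\cK_N$ and $N^\gamma<|t|\le1/\rho$.
\end{defi}

For $\rho=N^{-\gamma}$, this condition is empty.

\subsection{Expansions under Sampling and under Permuting}

Let $\zeta$ be a $C^\infty$ matrix function with $\zeta(\Sigma)=\Sigma^{-1/2}$ for $\Sigma\succeq c_0I_r/2$.
Define the smooth functional $\tau:=\zeta(\Sigma)\phi$ and put $W:=\sqrt N\tau(\PP)$.
Then $\Sigma_\tau=I_r$ wherever $\phi=0$ and $\Sigma\succeq c_0I_r/2$.
We treat two models at once:
\begin{enumerate}
\item[(S)] the samples are drawn from $\bP$;
\item[(P)] a fixed pooled sample is permuted at random, $\PP$ denotes the resulting empirical measures, and $\bP:=\bar\PP$.
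\end{enumerate}
In this subsection, $N$ is large and we assume $V:=\Sigma_\tau(\bP)\succeq I_r/2$.

\begin{lemma}\label{lem:cf}
In either model, for every $K$ there is an $L$ such that, for $a\in\cS$ and uniformly in $|t|\le N^\gamma$,
$$\E\big(a(\PP)e^{\ii t\cdot W}\big)=e^{\ii t\cdot\sqrt N\tau(\bP)-t^\top Vt/2}\sum_{l=0}^L\eps^l\,\Pi_{a,l}(\ii t;\bP)+O(N^{-K}).$$
Here, $\Pi_{a,0}=a(\bP)$, and $\Pi_{a,l}$ is a polynomial with the parity of $l$.
Its coefficients are real smooth functionals of $\bP$ that depend on the model and, linearly, on $a$.
\end{lemma}

\begin{proof}
Let $F(x,\bQ)$ be bounded and measurable. In model (S), replacing $X_{j1}$ by an independent copy gives
\begin{align}\label{eq:exS}
\E\int F(x,\PP)\,(\PP_j-P_j)(\mathrm dx)=\E\iint\{F(y,\PP+\mu/N)-F(y,\PP)\}\,\PP_j(\mathrm dx)P_j(\mathrm dy)
\end{align}
with $\mu=\lambda_j^{-1}\mathbf e_j(\delta_y-\delta_x)$.
In model (P), we have $\PP_j-P_j=\sum_{l\ne j}\lambda_l(\PP_j-\PP_l)$, and interchanging $X_{j1}$ and $X_{l1}$ gives
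\begin{align}\label{eq:exP}
\E\int F(x,\PP)\,(\PP_j-\PP_l)(\mathrm dx)=\E\iint\{F(y,\PP+\mu/N)-F(y,\PP)\}\,\PP_j(\mathrm dx)\PP_l(\mathrm dy)
\end{align}
with $\mu=(\lambda_j^{-1}\mathbf e_j-\lambda_l^{-1}\mathbf e_l)(\delta_y-\delta_x)$. In both cases, $\PP+\mu/N\in\cM$.

Put $s:=\ii\eps t$, $\vartheta:=N^{\gamma-1/2}$, and $e_s:=\exp(Ns\cdot\tau(\PP))$, so that $|s|\le\vartheta$ and $|e_s|=1$.
For a smooth functional $a$ of two tuples,
$$a(\PP,\bP)-a(\bP,\bP)=\sum_j\int a_j(x,\PP,\bP)\,(\PP_j-P_j)(\mathrm dx),$$
where $a_j$ is the average of the kernel $\dot a_j$ over the segment from $\bP$ to $\PP$ in the first argument. It is smooth uniformly in $x$.
We apply \eqref{eq:exS} or \eqref{eq:exP} to $F=a_je_s$.
Adding $\mu/N$ to $\PP$ multiplies $e_s$ by $\exp(s\cdot N\{\tau(\PP+\mu/N)-\tau(\PP)\})$.
Hence, by Taylor's formula, for every $D$ the term in braces in \eqref{eq:exS} and \eqref{eq:exP} equals $e_s$ times a polynomial in $(s,1/N)$ without constant term, up to $O(\vartheta^D)$.
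Integrating over $x$ and $y$ yields
\begin{align}\label{eq:rec}
\E(a(\PP,\bP)e_s)=a(\bP,\bP)\E e_s+\sum_{1\le|\nu|+k<D}s^\nu N^{-k}\,\E(a_{\nu k}(\PP,\bP)e_s)+O(\vartheta^D),
\end{align}
where the $a_{\nu k}$ are real, smooth, and linear in $a$.
Iterating \eqref{eq:rec} $D$ times gives
\begin{align}\label{eq:A}
\E(a\,e_s)=A_a(s,1/N)\,\E e_s+O(\vartheta^D)
\end{align}
for a polynomial $A_a$ whose coefficients are smooth functionals of $\bP$.

For $a=\tau$, the constant term of $A_\tau$ is $\tau(\bP)$ and the coefficient of $s$ is $V$.
In model (S), this is immediate from \eqref{eq:exS}.
In model (P), \eqref{eq:exP} gives the coefficient $V-\Cov_{\HH}(\sum_j\dot\tau_j)$, and $\sum_j\dot\tau_j(\bP;\cdot)$ is constant because $\tau$ vanishes on all tuples with equal entries.

By \eqref{eq:A}, the function $f(u):=\E e_{us}$ satisfies
$$f'(u)=Ns\cdot A_\tau(us,1/N)f(u)+O(N\vartheta^D),\quad u\in[0,1].$$
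Since $s$ is imaginary, the factor of $f(u)$ has real part $-u\,t^\top Vt+O(u|t|^2\vartheta^2)\le0$.
Variation of constants therefore gives
$$f(1)=\exp\big(\ii t\cdot\sqrt N\tau(\bP)-t^\top Vt/2+R\big)+O(N\vartheta^D),$$
where $R$ is a combination, with smooth coefficients, of terms $\eps^{|\nu|+2k-2}(\ii t)^\nu$ with $|\nu|\ge1$ and $|\nu|+2k\ge3$.
Thus, $|R|\le C\vartheta(1+|t|^2)$, and the Gaussian factor allows us to replace $e^R$ by its Taylor polynomial of degree $D-1$ at a cost of $O(\vartheta^D)$.
We insert the result into \eqref{eq:A} and choose $D$ large.
In every monomial of $R$ and $A_a$, the power of $\eps$ and the degree in $t$ have the same parity, which completes the proof.
\end{proof}

For $s=0$, \eqref{eq:rec} gives $\E a(\PP)=a(\bP)+O(1/N)$.
By McDiarmid's inequality, $|a(\PP)-a(\bP)|\le N^{-1/3}$ w.o.p.\ in model (S).
In particular, $T=W$ w.o.p., uniformly on $\cK_N$.

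Let $\xi$ be an independent random vector in $\R^r$ with a radial Schwartz density whose characteristic function $\hat h$ vanishes outside the unit ball. The normalized square of the Fourier transform of a suitable radial bump function is such a density.
Let $h_\rho$ be the density of $\rho\xi$, where $N^{-2}\le\rho\le N^{-\gamma}$.
For a standard normal vector $Z$, let $z_0$ and $z$ be the $(1-\alpha)$-quantiles of $g(Z)$ and $g(Z+\rho\xi)$, and put $G(x):=\Pr(g(Z+\rho\xi)\le z+x)$.
We fix a small $x_0>0$, so that $G'\ge c$ on $[-2x_0,2x_0]$.
With $\mathfrak n_V$ the centered normal density with covariance $V$, define $f_{a,l}:=\Pi_{a,l}(-\nabla;\bP)\mathfrak n_V$ and
\begin{align}\label{eq:Ga}
G_a(x,\bP):=\sum_{k,l}\frac{\eps^{pk+l}}{k!}\frac{\partial^k}{\partial x^k}\int_{g(w)\le z+x}(h_\rho*f_{a^k,l})\big(w-\sqrt N\tau(\bP)\big)\dd w .
\end{align}

\begin{lemma}\label{lem:cdf}
Let $a\in\cS$, and suppose that $a(\PP)$ depends only on $\HH$ or that $\rho=N^{-\gamma}$.
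For every $K$, the sum \eqref{eq:Ga} can be taken over a finite range such that, in either model and uniformly in $|x|\le x_0$,
\begin{align*}
&\Pr\big(g(W+\rho\xi)\le z+x+\eps^pa(\PP)\big)\\
&\qquad=G_a(x,\bP)+O(N^{-K})+O(N)\int_{N^\gamma<|t|\le1/\rho}\E\big|\E(e^{\ii t\cdot W}\mid\HH)\big|\dd t .
\end{align*}
If $\tau(\bP)=0$ and $V=I_r$, then
\begin{align}\label{eq:null}
G_a(x,\bP)=G(x)+\eps^p\{G'(x)a(\bP)-b(x,\bP)\}+\eps^{p+1}R_a(x,\bP),
\end{align}
where $b(x,\bP):=\int_{g(w)>z_0+x}f_{1,p}(w)\dd w$.
Both $b$ and $R_a$ are linear combinations of the coefficients of the $\Pi_{a^k,l}$, with weights that are bounded together with all their derivatives in $x$.
\end{lemma}

\begin{proof}
Let $\Psi(y,t):=\int_{g(w)\le y,\,|w|\le N}e^{-\ii t\cdot w}\dd w$.
Since $|W|\le C\sqrt N$, Fourier inversion shows that the probability equals
$$(2\pi)^{-r}\int\hat h(\rho t)\,\E\big(\Psi(z+x+\eps^pa(\PP),t)\,e^{\ii t\cdot W}\big)\dd t+O(N^{-\infty}).$$
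We have $|\Psi|\le CN$ and $|\partial_y^k\Psi|\le C(1+|t|)^k$ for $k\ge1$.
The range $|t|>N^\gamma$ gives the last error term.
For $|t|\le N^\gamma$, we expand $\Psi$ in powers of $\eps^pa(\PP)$, each of which gains a factor $N^{\gamma-1/2}$, and apply Lemma~\ref{lem:cf} to $a^k$.
The resulting integrands have Gaussian tails. We can therefore extend the integral to all $t$, invert the transform, and drop the restriction $|w|\le N$. This gives \eqref{eq:Ga}.

The explicit terms in \eqref{eq:null} come from $(k,l)=(0,0),(1,0),(0,p)$, where we use $\int f_{1,p}=0$.
For $p=2$, the term $(0,1)$ vanishes because $f_{1,1}$ is odd.
Removing $h_\rho$ and replacing $z$ by $z_0$ in the term $(0,p)$ changes the weights by $O(\rho^2)=O(\eps)$.
All other terms have $pk+l\ge p+1$.
\end{proof}

We define $b$ and $R_a$ on all of $\cM$ by these linear combinations, so that they are smooth.
From now on, $b(\bP):=b(0,\bP)$ refers to model (S).
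Thus, $N^{-p/2}b(\bP)$ is the leading Edgeworth term in the level error of the asymptotic test $1\{g(T)>z_0\}$.

\section{Main Results}\label{sec:Results}

The expansions leave a remainder that is not smooth in the data.
The following auxiliary lemma shows that its expectation can nevertheless be differentiated without losing its small size.

\begin{lemma}\label{lem:bern}
There is a constant $C$ with the following property for large $N$.
Let $\bQ\in\cM$, and let $\Delta$ be a bounded statistic with $\E_\bR|\Delta|\le\eta$ for all $\bR\in\cM$ with $\|\bR-\bQ\|\le C/\sqrt N$.
Let $\mathrm d\mu_j=s_j\dd Q_j$ with $Q_js_j=0$ and $\mathcal I:=\sum_jn_jQ_js_j^2<\infty$.
Then, the polynomial $v\mapsto\E_{\bQ+v\mu}\Delta$ satisfies
$$\Big|\frac{\mathrm d^q}{\mathrm dv^q}\E_{\bQ+v\mu}\Delta\Big|_{v=0}\Big|\le C\eta\,\mathcal I^{q/2},\quad q=1,2 .$$
\end{lemma}

\begin{proof}
By homogeneity, let $\mathcal I=1$. Below, sums and products run over all observations and $s$ stands for $s_j(X_{ji})$.
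The two derivatives are $\E_\bQ(\Delta\sum s)$ and $\E_\bQ(\Delta\{(\sum s)^2-\sum s^2\})$.
With $s':=s1\{|s|\le1\}$ and $s'':=s-s'$, both factors of $\Delta$ are bounded in absolute value by a constant times
$$\prod e^{s'}+\prod e^{-s'}+\prod(1+|s''|)^2+\prod(1+s^2).$$
Each summand has the form $\prod w_j(X_{ji})$ with $w_j>0$.
Since $|Q_js_j'|\le Q_j|s_j''|\le Q_js_j^2$, we have $|Q_jw_j-1|\le3Q_js_j^2$ and $Q_j|w_j-1|\le C/\sqrt N$.
Hence, each summand is at most $e^3$ times the likelihood ratio of the tuple $\bR$ with $\mathrm dR_j=w_j\dd Q_j/Q_jw_j$, to which the assumption applies.
\end{proof}

\begin{theorem}[Product bound]\label{thm:main}
Let $T$ have resolution $\rho$ on $\cK$. Let $q=1$, or let $q=2$ and the design be symmetric.
There is a constant $C$ such that, for all sample sizes and all $\bP$ with $\bP,\bar\bP\in\cK$,
\begin{align}\label{eq:main}
\Big|\E_\bP\psi-\alpha-\frac{b(\bP)-b(\bar\bP)}{N^{p/2}}\Big|\le C\Big\{\frac{\delta^q}{N^{(p+1)/2}}+\rho\min(1,\sqrt N\delta)^q\Big\}
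\end{align}
and $|b(\bP)-b(\bar\bP)|\le C\delta^q$.
In particular, if $\rho=O(N^{-(p+q)/2})$, then
$$|\E_\bP\psi-\alpha|\le C\,\frac{\delta^q}{N^{p/2}} .$$
The constants are uniform for $\alpha$ in compact subsets of $(0,1)$.
\end{theorem}

\begin{proof}
Let $N$ be large for the moment, and fix a large $K$.
In Steps 1 and 2, the data are drawn from any $\bQ$ with $\bQ,\bar\bQ\in\cK_N$.

We use the following observation twice.
Let $|Y'-Y|\le\rho|\xi|$ with $Y$ independent of $\xi$, and let the distribution function of $Y'$ be within $O(\rho)$ of a $C$-Lipschitz function on $[-x_0,x_0]$.
If $\xi_0$ is the median of $|\xi|$, then $\Pr(|Y-x|\le y)\le2\Pr(|Y'-x|\le y+\xi_0\rho)\le C(y+\rho)$ for $|x|\le x_0/2$ and $y\ge0$.
Conditioning on $\xi$ gives, for every fixed $C'$,
\begin{align}\label{eq:conc}
\Pr(|Y-x|\le C'\rho+\rho|\xi|)=O(\rho),\quad|x|\le x_0/2 .
\end{align}

\emph{Step 1: The critical value.}
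Let $G^\pi$ be the right-hand side of \eqref{eq:null} in model (P) with $a=0$.
Under $\bar\bQ$, the conditional distribution of $T$ given $\HH$ is the permutation distribution.
By the resolution assumption, Markov's inequality, and \eqref{eq:dom}, the following hold w.o.p.\ under $\bQ$:
$\Sigma(\bar\PP)\succeq c_0I_r/2$, the permutation probability of $T\ne W$ is at most $N^{-K}$, and so is the last error term of Lemma~\ref{lem:cdf} in model (P).
On this event, the permutation distribution function of $g(T+\rho\xi)-z$ equals $G^\pi(x,\bar\PP)+O(N^{-K})$ for $|x|\le x_0$.
By \eqref{eq:conc}, that of $g(T)-z$ equals $G^\pi(x,\bar\PP)+O(\rho)$ for $|x|\le x_0/2$.

Define $c^*(\bR)$ by $G^\pi(\eps^pc^*(\bR),\bar\bR)=1-\alpha$.
After subtracting $G(0)=1-\alpha$ and dividing by $\eps^p$, this is an equation in $c^*$ and finitely many smooth functionals of $\bar\bR$. It has bounded derivatives of all orders, and its derivative in $c^*$ is bounded away from zero.
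By the implicit function theorem, $c^*\in\cS$. We conclude that
$$\hat c=\tilde c+O(\rho)\ \text{ w.o.p., where }\ \tilde c:=z+\eps^pc^*(\PP).$$

\emph{Step 2: A smooth approximation of the test.}
Let $\tilde\psi$ be the probability of $g(T+\rho\xi)>\tilde c$ given the data.
Since $c^*(\PP)$ depends only on $\HH$, Lemma~\ref{lem:cdf} applies in model (S) with $a=c^*$.
Together with \eqref{eq:conc} for $Y=g(T)-\tilde c$, it gives
\begin{align}\label{eq:approx}
\E_\bQ|\psi-\tilde\psi|=O(\rho),\qquad\E_\bQ\tilde\psi=B(\bQ)+O(N^{-K}),
\end{align}
where $B(\bQ):=1-G_{c^*}(0,\bQ)$.
Put $D_1(\bQ):=\E_\bQ(\psi-\tilde\psi)$, $D_2(\bQ):=\E_\bQ\tilde\psi-B(\bQ)$, and $D:=D_1+D_2$.
The test is exact at $\bar\bP$, and $c^*(\bP)=c^*(\bar\bP)$. Hence, \eqref{eq:null} yields
\begin{align}\label{eq:decomp}
\E_\bP\psi-\alpha=\eps^p\{b(\bP)-b(\bar\bP)\}-\eps^{p+1}\{R_{c^*}(0,\bP)-R_{c^*}(0,\bar\bP)\}+D(\bP)-D(\bar\bP).
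\end{align}
By smoothness, both braces are $O(\delta)$.

In a symmetric design, we replace $\tilde\psi$, $B$, $b$, and $R_{c^*}$ by their averages over all relabellings of the samples.
This preserves \eqref{eq:approx} and \eqref{eq:decomp}, because $\psi$ is invariant.
It does not change $b$ on $\cK$, because there, by Lemma~\ref{lem:cdf}, $b$ is the limit of the invariant quantity $N\{\Pr(|T+\rho\xi|>z)-\alpha\}$.
The relabellings of $\bP-\bar\bP$ average to zero. Thus, every invariant differentiable functional has derivative zero at $\bar\bP$ in this direction.
In particular, both braces are now $O(\delta^2)$.

\emph{Step 3: The remainder.}
Since $D=O(\rho)$, \eqref{eq:main} follows if $\sqrt N\delta\ge1$.
Let $\sqrt N\delta<1$ and $\bP_u:=\bar\bP+u(\bP-\bar\bP)$ for $0\le u<1$.
Then \eqref{eq:approx} holds for all $\bQ$ within distance $O(N^{-1/2})$ of $\bP_u$.
Every entry of $\bP_u$ dominates $(1-u)H$, so the direction $\bP-\bar\bP$ has $\mathcal I\le N\delta^2/(1-u)$ at $\bP_u$.
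Lemma~\ref{lem:bern} gives
\begin{align}\label{eq:D1}
\Big|\frac{\mathrm d^q}{\mathrm du^q}D_1(\bP_u)\Big|\le C\rho\,\Big(\frac{N\delta^2}{1-u}\Big)^{q/2}.
\end{align}

For any $\bR\in\cM$, the function $v\mapsto D_2(\bP_u+v(\bR-\bP_u))$ is $O(N^{-K})$ on $[0,1/N]$.
Its third derivative is $O(N^3)$, by \eqref{eq:Ga} and because $\E_\bQ\tilde\psi$ is an $N$-fold integral of a bounded function.
Difference quotients with step $N^{-K/3-1}$ show that its first two derivatives at $0$ are $O(N^{2-K/3})$.
These derivatives are a linear and a quadratic form in $\bR-\bP_u$.
By the Jordan decomposition, $\bP-\bar\bP=\|\bP-\bar\bP\|(\bR-\bR')$ for some $\bR,\bR'\in\cM$.
Using the bounds for $\bR$, $\bR'$, and $(\bR+\bR')/2$ and the parallelogram identity, we obtain
\begin{align}\label{eq:D2}
\Big|\frac{\mathrm d^q}{\mathrm du^q}D_2(\bP_u)\Big|\le CN^{2-K/3}\delta^q ,
\end{align}
which is at most $C\rho\delta^q$ for $K\ge12$.
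Finally,
$$D(\bP)-D(\bar\bP)=\int_0^1(1-u)^{q-1}\frac{\mathrm d^q}{\mathrm du^q}D(\bP_u)\dd u,$$
where for $q=2$ we use that the first derivative vanishes at $u=0$.
By \eqref{eq:D1} and \eqref{eq:D2}, this is $O(\rho(\sqrt N\delta)^q)$.

For bounded $N$, the function $u\mapsto\E_{\bP_u}\psi$ has $q$-th derivative $O(\delta^q)$, and the same Taylor formula gives the claim directly.
\end{proof}

\begin{remark}\label{rem:var}
By \eqref{eq:conc}, omitting the randomization on $\{g(T)=\hat c\}$ changes the level by $O(\rho)$.
The variance estimators may also contain the customary factors $n_j/(n_j-1)$.
Then $V=I_r+N^{-1}V'$ under the null hypothesis, with $V'$ smooth. This adds smooth terms of order $\eps^2$ to \eqref{eq:null}.
The proofs are unchanged, and only the value of $b$ for $p=2$ is affected.
\end{remark}

The resolution condition cannot be dropped; see Example~\ref{ex:ties}.
It can, however, be made unnecessary by adding a little noise, a device known from the bootstrap for lattice data \citep{lahiri}.
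For $a\in\cS$, let $\psi_a$ reject if
$$g(T+N^{-\gamma}\xi)-N^{-p/2}a(\PP)$$
exceeds the $(1-\alpha)$-quantile of its distribution under a random permutation and a new draw of $\xi$.
This test is exact under exchangeability, and its statistic differs from $g(T)$ by $O_P(N^{-\gamma})$.
The correction $a$ plays the role of iterated prepivoting \citep{beran,fogarty}.

\begin{theorem}[Arbitrary data and arbitrary order]\label{thm:jitter}
Without any resolution condition, the following hold for all sample sizes and all $\bP$ with $\bP,\bar\bP\in\cK$.
\begin{enumerate}
\item[(a)] With $q$ as in Theorem~\ref{thm:main}, $|\E_\bP\psi_0-\alpha|\le C\delta^qN^{-p/2}$.
\item[(b)] For every $k$, there are $a\in\cS$ and $C$, not depending on $\bP$, such that $|\E_\bP\psi_a-\alpha|\le C\delta N^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the previous proof with $\rho=N^{-\gamma}$, for which Lemma~\ref{lem:cdf} applies to every $a\in\cS$ and has no integral term.
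The noise is now part of the test, so \eqref{eq:conc} is not needed.
Step~1, with $G_a$ in place of $G_0$, shows that the critical value is $z+\eps^pc_a^*(\PP)+O(N^{-K})$ w.o.p., where $c_a^*\in\cS$ depends only on the pooled distribution.
Step~2, with $a+c_a^*$ in place of $c^*$, gives \eqref{eq:approx} with $N^{-K}$ in place of $\rho$.
Since $K$ is arbitrary, Step~3 gives $\E_\bP\psi_a-\alpha=e_a(\bP)+O(\delta N^{-k})$, where
\begin{align*}
e_a(\bP)&:=\eps^p\{b(\bP)-b(\bar\bP)\}-\eps^pG'(0)\{a(\bP)-a(\bar\bP)\}\\
&\qquad-\eps^{p+1}\{R_{a+c_a^*}(0,\bP)-R_{a+c_a^*}(0,\bar\bP)\}.
\end{align*}
For $a=0$, this proves (a) with $q=1$, and averaging over relabellings gives $q=2$ as before.

Suppose that $a'-a\in\eps^i\cS$.
Then ${a'}^n-a^n\in\eps^i\cS$ for each $n$. By the linearity in Lemma~\ref{lem:cf}, the coefficients in the equations for $c_a^*$ and $c_{a'}^*$ differ by elements of $\eps^i\cS$.
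The solution is a $C^\infty$-function of these coefficients with bounded derivatives, so $c_{a'}^*-c_a^*\in\eps^i\cS$. By linearity again, $R_{a'+c_{a'}^*}-R_{a+c_a^*}\in\eps^i\cS$.
Now put $a_0:=0$ and $a_{i+1}:=a_i+\eps^{-p}e_{a_i}/G'(0)$.
Since $e_{a_i}(\bar\bP)=0$, the change in the second term of $e_a$ cancels $e_{a_i}$, and only the change in the third term remains.
By induction, $e_{a_i}\in\eps^{p+i}\cS$.
Thus, $|e_{a_i}(\bP)|=|e_{a_i}(\bP)-e_{a_i}(\bar\bP)|\le C\delta\eps^{p+i}$, and $i\ge2k$ proves (b).
\end{proof}

We return to the unmodified test and give a criterion for its resolution.
Let $\chi=\chi_0\times\mathcal D$ for an interval $\chi_0\subset\R$ and a finite set $\mathcal D$ of marks.
Fix a compact interval $J\subset\chi_0$ and a mark $d_0$, and identify $x\in J$ with $(x,d_0)$.
Write $[f]_x^y:=f(y)-f(x)$. For an interval $I$, let $\|\mu\|_I$ be the supremum of $|\mu_j(I'\times\{d\})|$ over all $j$, $d$, and intervals $I'\subset I$.
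We require the following, uniformly in $\bP\in\cK$, $\bQ\in\cM$, and $x<y$ in $J$.
\begin{enumerate}
\item[(R1)] On $J\times\mathcal D$, the $P_j$ have Lebesgue densities $f_j\le C$, and $\int_J\min_jf_j(u,d_0)\dd u\ge c$.
\item[(R2)] For each $\bP$ and each unit vector $v$, there are $j\ne l$ such that, for all $x<y$ in $J$,
$$\big|v\cdot[\lambda_j^{-1}\dot\phi_j(\bP;\cdot)-\lambda_l^{-1}\dot\phi_l(\bP;\cdot)]_x^y\big|\ge c(y-x).$$
\item[(R3)] For each $\eta>0$, there is an $\eta'>0$ such that $|[\dot\phi_j(\bQ;\cdot)-\dot\phi_j(\bP;\cdot)]_x^y|\le\eta(y-x)$ for all $j$ whenever $y-x\le\eta'$, $\|\bQ-\bP\|_\R\le\eta'$, and $\|\bQ-\bP\|_{[x,y]}\le\eta'(y-x)$.
\item[(R4)] For $k\le3$, moving one argument of $\phi^{(k)}(\bQ;\cdot)$ from $x$ to $y$ changes its value by at most $C(y-x+\|\bQ\|_{[x,y]})$, provided that no other argument lies in $[x,y]\times\mathcal D$.
\end{enumerate}
Note that (R1) and (R2) imply $\Sigma\succeq c_0I_r$ on $\cK$ for some $c_0>0$: the function in (R2) has variance bounded away from zero under the common part of the $P_j$.

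\begin{theorem}[Resolution for continuous data]\label{thm:res}
Under (R1)--(R4), $T$ has resolution $MN^{-3/2}$ on $\cK$ for some constant $M$.
Hence, $|\E_\bP\psi-\alpha|\le C\delta N^{-p/2}$ for all sample sizes and all $\bP$ with $\bP,\bar\bP\in\cK$.
\end{theorem}

\begin{proof}
The kernels of $\Sigma$ up to order two are sums of products of $\phi^{(k)}$, $k\le3$, in which some arguments are integrated with respect to $\bQ$.
The set $[x,y]\times\mathcal D$ contributes $O(\|\bQ\|_{[x,y]})$ to these integrals.
Hence, $\Sigma$ and $\tau$ satisfy (R4) for $k\le2$.

Let the data be drawn from $\bQ$, where $\|\bQ-\bP\|\le N^{-1/3}$ and $\bP\in\cK$, and let $N^\gamma<|t|\le N^{3/2}/M$.
Choose $j,l$ by (R2) for the direction of $\Sigma(\bP)^{-1/2}t$, and put
$$k:=\lfloor N^{0.03}\rfloor,\qquad\ell:=\kappa\min(1,\sqrt N/|t|)\ge\kappa M/N .$$
We will choose two constants $\eta''$ and $\kappa$ small, and then $M$ large.

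\emph{Selection of pairs.}
By (R1), there is a set $\Gamma\subset J$ of Lebesgue measure at least $c$ on which all $Q_j$ have densities bounded above and away from zero.
Divide $J$ into intervals $I$ of length $\ell$.
By Markov's inequality, at least $c/\ell$ of them are \emph{good}, meaning that $\Gamma\cap I$ has measure at least $c_1\ell$ and $\|\bQ-\bP\|_I\le N^{-1/4}\ell$. Here, $c_1>0$ does not depend on $\kappa$.
A \emph{site} is a pair of subsets $U,U'$ of $\Gamma\cap I$, for a good $I$, each of measure $1/N$, with $U'$ at least $c_1\ell/3$ to the right of $U$.
If $|t|>N^{0.8}$, we choose one site in each good interval, which gives at least $cN^{0.3}$ sites.
If $|t|\le N^{0.8}$, then $\ell\ge\kappa N^{-0.3}$, and we choose $\lfloor\sqrt N\rfloor$ disjoint sites in one good interval.

A site is \emph{active} if $U$ and $U'$ contain exactly one observation each, one from sample $j$ and one from sample $l$, in either order.
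For $|t|>N^{0.8}$, we also require $\|\PP-\bP\|_I\le\eta''\ell$ after these two atoms have been removed from $\PP$.
Suppose for the moment that the samples are Poisson processes with intensities $n_jQ_j$.
Then the sites are active independently, with probabilities bounded away from zero.
Indeed, by Doob's inequality, $\|\PP-\bQ\|_I=O_P(\sqrt{\ell/N})$, and $\sqrt{\ell/N}\le\ell/\sqrt{\kappa M}$.
Hence, w.o.p.\ at least $k$ sites are active.
This remains true for fixed sample sizes, since conditioning on them increases probabilities by at most a polynomial factor.

Let $x_i<y_i$, $i\le k$, be the observations in the first $k$ active sites.
Interchanging the sample labels of $x_i$ and $y_i$ changes neither $\HH$ nor the set of active sites.
Let $\PP^0$ be the version of $\PP$ in which every $x_i$ belongs to sample $j$. Then
$$\PP=\PP^0+\frac1N\sum_{i=1}^k\omega_i\mu_i,\qquad\mu_i:=(\lambda_j^{-1}\mathbf e_j-\lambda_l^{-1}\mathbf e_l)(\delta_{y_i}-\delta_{x_i}),\quad\omega_i\in\{0,1\}.$$
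The joint density of the data is a product and $x_i,y_i\in\Gamma$. Therefore, given $\PP^0$, the $\omega_i$ are independent with success probabilities in $[c,1-c]$.
It suffices to show that $\E(e^{\ii t\cdot W}\mid\PP^0)=O(N^{-\infty})$ w.o.p.

\emph{Linearization.}
W.o.p., $\|\PP^0-\bP\|_\R$, $\phi(\PP^0)$, and $\Sigma(\PP^0)-\Sigma(\bP)$ are all $O(N^{-1/3})$.
In both ranges of $t$, it follows that $\|\PP^0-\bP\|_{[x_i,y_i]}\le2\eta''\ell$.
We expand $\tau$ around $\PP^0$ and write $t\cdot W=\beta_0+\sum_i\beta_i\omega_i+R(\omega)$, where
$$\beta_i=N^{-1/2}\,t\cdot\int\tau^{(1)}(\PP^0;\cdot)\dd\mu_i+O(|t|N^{-3/2})$$
includes the diagonal second-order term.
By (R4) for $\phi$ and $\Sigma$, the integral equals $\Sigma(\bP)^{-1/2}\int\phi^{(1)}(\PP^0;\cdot)\dd\mu_i+o(\ell)$.
Now (R2)--(R4) and $1/N\le\ell/(\kappa M)$ give
$$c\,\ell|t|/\sqrt N\le|\beta_i|\le C\ell|t|/\sqrt N$$
for small $\eta'',\kappa$ and large $M$, with $c,C$ independent of $\kappa$.
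Thus, $c\kappa N^{-0.01}\le|\beta_i|\le1$, and $\sum_i\sin^2(\beta_i/2)\ge cN^{0.01}$.

If $|t|\le N^{0.8}$, the off-diagonal second-order terms sum to $O(k^2N^{-0.7})$.
Otherwise, the intervals $[x_i,y_i]$ are disjoint, and (R4) bounds their sum by $Ck^2|t|N^{-3/2}\ell=O(k^2N^{-0.3})$.
The Taylor term and the Taylor remainder of order $n\ge3$ are $O(N^2(k/N)^n)$.
Hence, $R=O(N^{-0.2})$, and for every $K$ the function $e^{\ii R}$ is within $O(N^{-K})$ of a multilinear polynomial in $\omega$ of some fixed degree $n$.
This polynomial is bounded on $\{0,1\}^k$, so it has $O(k^n)$ monomials with bounded coefficients.
By independence, the conditional expectation of such a monomial times $\exp(\ii\sum_i\beta_i\omega_i)$ is at most
$$\exp\Big(-c\Big\{\sum_i\sin^2(\beta_i/2)-n\Big\}\Big)=O(N^{-\infty})$$
in absolute value. This proves the first claim, and the second follows from Theorem~\ref{thm:main}.
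\end{proof}

\section{Exemplary Functionals and Applications}\label{sec:Examples}

The results in this section concern the unmodified permutation tests.
All three functionals are smooth, so Theorem~\ref{thm:jitter} covers them as well, including for data with ties.

\subsection{Wilcoxon functional}

Let $m=2$ and $\phi(\bQ):=\int F_1\dd F_2-1/2$, where $F_j(x):=Q_j((-\infty,x))+Q_j(\{x\})/2$.
This functional is bilinear up to a constant and has a bounded kernel, so it is smooth, with $\dot\phi_1=1-F_2$ and $\dot\phi_2=F_1$.
With the factors of Remark~\ref{rem:var}, $\psi$ is the test of \cite{neubert} for the nonparametric Behrens--Fisher problem.

\begin{cor}
Let $c>0$. There is a constant $C$, depending only on $\alpha$, $\lambda_0$, and $c$, with the following property.
For all sample sizes and all continuous $P_1,P_2$ with $\Pr(X_{11}<X_{21})=1/2$ and $\sup_A|P_1(A)-P_2(A)|\le1-c$, the level error is at most $C\delta/\sqrt N$ for the one-sided test and at most $C\delta/N$ for the two-sided test.
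\end{cor}

\begin{proof}
The transformation $(F_1+F_2)/2$ almost surely preserves the ranks, and it preserves $\delta$ and the total variation distance.
We may therefore take for $\cK$ the null pairs on $J=[0,1]$ whose densities satisfy $f_1+f_2\ge1$, $f_j\le2$, and $\int\min(f_1,f_2)\ge c$, together with their pooled versions, whose densities lie in $[\lambda_0,2]$.
This gives (R1). The increment in (R2) has absolute value $\int_x^y(f_2/\lambda_1+f_1/\lambda_2)\ge\lambda_0(y-x)$.
Conditions (R3) and (R4) hold because $[F_j]_x^y$ is the average of $Q_j([x,y))$ and $Q_j((x,y])$, the kernel $\phi^{(2)}$ depends only on the order of its arguments, and $\phi^{(3)}=0$.
\end{proof}

\subsection{Product integral}

Let an observation $(x,d)\in[0,\infty)\times\{0,1\}$ consist of a right-censored time and its event indicator.
For a distribution $Q$, put $Y_Q(u):=Q([u,\infty)\times\{0,1\})$, $Q^{uc}:=Q(\cdot\times\{1\})$, and $\mathrm d\Lambda_Q:=\mathrm dQ^{uc}/Y_Q$.
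The Kaplan--Meier functional and the restricted mean survival time up to $t_0$ are
$$S_Q(u):=\prod_{[0,u]}(1-\mathrm d\Lambda_Q),\qquad\theta(Q):=\int_0^{t_0}S_Q(u)\dd u .$$
Let $\phi(\bQ):=\mathbf A(\theta(Q_1),\dots,\theta(Q_m))^\top$ for a contrast matrix $\mathbf A$ of full row rank.
For $m=2$, this is the testing problem of \cite{ditzhaus}. The censoring distributions may differ between the samples.

\begin{cor}\label{cor:rmst}
Suppose that $\phi(\bP)=0$ and that, for all $j$, $Y_{P_j}(t_0)\ge c$. Suppose further that, on $[t_0-c,t_0]$, both subdensities of $P_j$ are at most $1/c$ and the uncensored one is at least $c$.
Then, for all sample sizes, the level error is at most $C\delta/\sqrt N$ for the one-sided test and at most $C\delta/N$ for the Wald-type test.
The constant depends only on $\alpha,\lambda_0,c,t_0$, and $\mathbf A$.
\end{cor}

\begin{proof}
The assumptions pass to $\bar\bP$, and they give (R1) with $d_0=1$ on any short interval $J$ with right endpoint $t_0$.
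Replace $1/Y_Q$ by $\iota(Y_Q)$, where $\iota\in C^\infty$ and $\iota(y)=1/y$ for $y\ge c/2$. W.o.p., this does not change $T$.

Consider finite sums of integrals over $[0,t_0]$, with respect to Lebesgue measure and $Q^{uc}$, of products of the following factors: derivatives of $\iota$ at $Y_Q(u)$, product integrals of $1-\mathrm d\Lambda_Q$ between two points, and indicators of marks and of order relations. Here, the points are integration variables, arguments, $0$, or $t_0$.
By Duhamel's equation \citep{gill}, this class is closed under differentiation. Its members are bounded, so $\theta$ is smooth.
If an argument moves from $x$ to $y$, an indicator changes only if another variable lies in $[x,y]$. If none does, every other factor changes by $O(\|Q\|_{[x,y]})$. This proves (R4).

Let $Y_Q(t_0)>c/2$ and $w_Q(u):=S_Q(u-)\int_u^{t_0}\prod_{(u,v]}(1-\mathrm d\Lambda_Q)\dd v$. Then
$$\dot\theta(Q;(x,1))=-\frac{w_Q(x)}{Y_Q(x)}+\int_{[0,x]}\frac{w_Q}{Y_Q^2}\dd Q^{uc},\quad x\le t_0 .$$
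If $\|Q\|_{[x,y]}\le C(y-x)$, we expand each factor to first order. The terms with $Q^{uc}$ cancel, and
$$[\dot\theta(Q;(\cdot,1))]_x^y=\frac{S_Q(x-)}{Y_Q(x)}(y-x)-\frac{w_Q(x)}{Y_Q(x)^2}\,Q([x,y)\times\{0\})+O((y-x)^2).$$
By Duhamel's equation and integration by parts, the two fractions are Lipschitz in $Q$ for $\|\cdot\|_\R$. This proves (R3).
Since $S_Q(x-)\ge Y_Q(x)$ and $w_Q(x)\le t_0-x$, the increment at $Q=P_j$ is at least $(y-x)/2$ if $J$ is short enough.
For a unit vector $v$, the entries of $\mathbf A^\top v$ sum to zero, and its norm is bounded away from zero. Taking for $j$ and $l$ the positions of its largest and smallest entry proves (R2).
\end{proof}

\subsection{Means: sharpness and a counterexample}

Let $\chi=[0,1]$ and $\phi(\bQ):=\mathbf A(\int x\dd Q_1,\dots,\int x\dd Q_m)^\top$.
This gives the tests of \cite{janssen} and \cite{pauly}.

\begin{cor}\label{cor:mean}
If (R1) holds on $\cK$, then $T$ has resolution $N^{-2}$. Hence, all three bounds in \eqref{eq:intro} hold.
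\end{cor}

\begin{proof}
Condition (R2) follows as in Corollary~\ref{cor:rmst}, and (R3) and (R4) are trivial.
It remains to extend the proof of Theorem~\ref{thm:res} to $N^{3/2}/M<|t|\le N^2$, where $\kappa N^{-3/2}\le\ell\le\kappa M/N$.
We take sets $U,U'$ of measure $\min(1/N,c_1\ell/3)$ and omit the condition on $\|\PP-\bP\|_I$.
In the Poisson model, the expected number of active sites is at least $c\min(1,N\ell)^2/\ell\ge c\sqrt N$, so w.o.p.\ there are $k$ of them.
Here, $\tau$ is a $C^\infty$-function of the first two moments of the samples, and each interchange alters these by $O(\ell/N)$.
Thus, again $c\kappa\le|\beta_i|\le C\kappa$, and the Taylor terms and remainders of order $n\ge2$ are $O(N\ell^{-1}(k\ell/N)^n)$.
The last part of the proof applies unchanged.
\end{proof}

\begin{example}[Sharpness]
Let $m=2$, and let $\sigma_j^2,\kappa_{3j},\kappa_{4j}$ be the cumulants of $P_j$. Put
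$$\Sigma=\sum_j\frac{\sigma_j^2}{\lambda_j},\quad w_j:=\frac{\sigma_j^2}{\lambda_j\Sigma},\quad\kappa_3:=\frac{\kappa_{31}/\lambda_1^2-\kappa_{32}/\lambda_2^2}{\Sigma^{3/2}},\quad\kappa_4:=\frac{\kappa_{41}/\lambda_1^3+\kappa_{42}/\lambda_2^3}{\Sigma^2}.$$
The classical Edgeworth coefficients of the studentized difference of means \citep[cf.][]{hall} are
$b=-\kappa_3(2z_0^2+1)\mathfrak n_1(z_0)/6$ for $p=1$ and
$$b=z_0\mathfrak n_1(z_0)\Big\{\frac{\kappa_3^2}9(z_0^2-1)(z_0^2+3)-\frac{\kappa_4}6(z_0^2-3)+\sum_j\frac{(1+z_0^2)w_j^2+2w_j}{2\lambda_j}\Big\}$$
for $p=2$.
For $n_1=n_2$, Theorem~\ref{thm:main} and Corollary~\ref{cor:mean} therefore give, for the two-sided test,
$$\E_\bP\psi-\alpha=\frac{z_0(z_0^2-1)\mathfrak n_1(z_0)}N\Big\{\Big(\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}\Big)^2+\frac{z_0^2+3}9\kappa_3^2\Big\}+O\Big(\frac{\delta^2}{N^{3/2}}+\frac{\min(1,N\delta^2)}{N^2}\Big).$$
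At the usual levels, the leading term is nonnegative, and it does not involve the kurtosis.

Now fix $\lambda_1,\lambda_2$, and let $P_1$ and $P_2$ have the densities $1+uL/\lambda_1$ and $1-uL/\lambda_2$, where $L$ is a Legendre polynomial on $[0,1]$ of degree at least two and $u$ is small.
The means agree, and $\delta$ is proportional to $|u|$.
Degree three attains the order $\delta/\sqrt N$ for the one-sided test.
Degree four attains $\delta/N$ for the two-sided test if $\lambda_1\ne\lambda_2$ and $z_0^2\ne3$.
Degree two attains $\delta^2/N$ if $\lambda_1=\lambda_2$, $z_0\ne1$, and $\sqrt N\delta\to\infty$.
\end{example}

\begin{example}[Discrete data]\label{ex:ties}
Consider the one-sided test with $n_1=n_2$. Given the pooled sample, $T$ is then increasing in the sum of the first sample.
Let the observations have the form $A+N^{-3}A'$ with independent Bernoulli variables $A,A'$.
In the two samples, let $\E A'=1/2\pm u$ and $\E A=1/2\mp uN^{-3}$, where $u:=M/\sqrt N$ for a large constant $M$.
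The means agree, the variances are close to $1/4$, and $\delta$ has order $N^{-1/2}$.
Up to a total variation error of $O(N^{-2})$, we may treat all variables $A$ as fair coins.

Let $S,S'$ be the sums of $A,A'$ in the first sample. The test orders $(S,S')$ lexicographically.
Its randomized $p$-value is $\pi_>+\pi_=U'$, where $\pi_>$ and $\pi_=$ are the permutation probabilities of exceeding and of equalling $S$, and $U'$ is the randomized $p$-value of $S'$ among the permutations that preserve $S$.
For an independent uniform variable $U$, the quantity $\pi_>+\pi_=U$ is uniform.

Consider the event that $[\pi_>,\pi_>+\pi_=]\subset[0.01,0.1]$ and that the sum of all $A$ lies in $[N/4,3N/4]$. Its probability tends to $0.09$.
On this event, $\pi_=$ has exact order $N^{-1/2}$ and $S$ is within $O(\sqrt N)$ of its permutation mean.
Hence, under the permutations that preserve $S$, the difference between $S'$ and half the sum of all $A'$ has second moment at most $CN$.
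Its observed value is independent of the variables $A$, with mean $M\sqrt N/2$ and variance at most $N$.
By Chebyshev's inequality, the mean of $U'$ given the variables $A$ is at most $1/4$ for large $M$.
Intervals $[\pi_>,\pi_>+\pi_=]$ that contain $0.01$ or $0.1$ contribute $O(1/N)$ to the integral below. Comparing $U'$ with $U$, we obtain
$$\int_{0.01}^{0.1}(\E_\bP\psi-\alpha)\dd\alpha\ge\frac c{\sqrt N}$$
for large $N$, whereas $\delta/\sqrt N=O(1/N)$.
Thus, the product bound fails for $\psi$, although it holds for $\psi_0$ by Theorem~\ref{thm:jitter}.
\end{example}

\section{Discussion}\label{sec:Discussion}

We have shown that the exactness and the asymptotic validity of studentized permutation tests are two cases of one inequality.
The asymptotic test has the leading error $N^{-p/2}b(\bP)$, which is present even for identical distributions.
Permuting removes the part that the samples share, so the benefit of exactness fades only gradually as the distributions move apart, and only quadratically in symmetric designs.
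For discrete data, the way in which ties are broken can destroy this effect, and a small amount of noise restores it.

Our constants are uniform over the stated classes, but they are not explicit. The results therefore give orders and leading terms rather than numerical guarantees.
The smoothness condition requires bounded influence functions.
It would be of interest to replace this by moment conditions, and to treat the inverse map, which is not smooth in our sense and for which \cite{munko} showed that uniform Hadamard differentiability fails as well.
It also remains open whether the unmodified tests for the Wilcoxon functional and the product integral satisfy the bound $C\delta^2/N$ for all $\delta$ in symmetric designs. Theorems~\ref{thm:main} and~\ref{thm:res} give it for $\delta\ge N^{-1/4}$.

\end{document}
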